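\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\btc}{\beta_{\mathrm{TC}}}
\newcommand{\bbar}{\overline{\beta}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Aligning Multiple Random Graphs under Adversarial Edits:\\
Fundamental Limits and the Price of Transitive Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
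\maketitle

\begin{abstract}
We study exact alignment of a fixed number $m$ of graphs, each subsampled with constant probability $s\in(0,1)$ from a random parent graph. An adversary may insert and delete edges, subject to a budget at each node that is shared by all the graphs. For an Erd\H{o}s--R\'enyi parent of mean degree $C\log n$ with $\mu=Cs(1-(1-s)^{m-1})>1$, we show that the sharp threshold for this budget is $\beta_m\log n$, where $\beta_m<\mu$ solves $\mu-\beta+\beta\log(\beta/\mu)=1$. Our estimator takes exponential time but uses no model parameters, and we also give a sufficient condition for its success on inhomogeneous graphs.

Without an adversary, Ameen and Hajek showed that matching pairs of graphs and taking the transitive closure is optimal in this Erd\H{o}s--R\'enyi setting. We prove that for $m\ge3$ this optimality does not extend to edited graphs. Whatever pairwise matchers are used, the threshold of transitive closure is at most a fraction $s/(1-(1-s)^{m-1})$ of $\beta_m$. We determine its best threshold within a factor of three. We also show that it is asymptotic to $\max\{\beta_2,\beta_m/(2m-1)\}$ in three limits: $\mu\downarrow1$, $s\to0$ with $Cs^2$ fixed, and $C\to\infty$.
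\end{abstract}

\tableofcontents

\section{Introduction}

One population is often recorded in several networks, such as the users of several social platforms or the proteins of related species. Graph alignment is the task of deciding, from the edges alone, which nodes of these networks are the same individual. Its theory usually assumes that the networks differ by random noise. That assumption is doubtful where the task matters for privacy~\cite{NS09}, since a user who wishes to stay anonymous can drop revealing links or imitate the links of someone else.

Ameen and Hajek~\cite{AH24} found the threshold for exactly aligning $m$ correlated Erd\H{o}s--R\'enyi (ER) graphs. They reach it by a modular method. Each pair of graphs is matched on those nodes where no mistake will be made, and the partial matchings are chained together by transitivity. They close by asking how many edges an adversary can perturb before the guarantees are lost. This contains two questions.
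\begin{enumerate}
\item How many edits can the best estimator tolerate?
\item How many can transitive closure tolerate, if its pairwise step is redesigned in the best possible way?
\end{enumerate}
We answer the first question sharply, and the second within a factor of three in general and sharply in three limits. For three or more graphs the two answers differ, and their ratio is unbounded.

\subsection{Related Work}

The exact recovery threshold for two correlated ER graphs is due to Cullina and Kiyavash~\cite{CK17}, and was extended by Wu, Xu and Yu~\cite{WXY22}. Cullina and co-authors~\cite{CKMP19} introduced the $k$-core estimator, which returns a partial matching without errors. R\'acz and Sridhar~\cite{RS23} analyzed it for two inhomogeneous graphs with edge probabilities $n^{-1/2-\Omega(1)}$. For $m$ graphs, the threshold $Cs(1-(1-s)^{m-1})=1$ was obtained by Ameen and Hajek~\cite{AH24} and by R\'acz and Zhang~\cite{RZ24}. Further converse bounds appear in~\cite{AH26}. In Gaussian models, Vassaux and Massouli\'e~\cite{VM25} and Wang and Hu~\cite{WH26} showed that joint matching can succeed when no pair can be matched. None of these works has an adversary.

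Robust matching has been studied for two graphs. Ameen and Hajek~\cite{AH23} let an adversary take over a set of nodes. Li~\cite{Li24} gave an efficient algorithm for Gaussian matrices with a corrupted principal submatrix, and Li and co-authors~\cite{LLZL26} considered Markovian edge noise. We know of no earlier sharp threshold for exact recovery under adversarial edge edits, even for two graphs.

We borrow several ideas. Budgets per node come from the local resilience of Sudakov and Vu~\cite{SV08}. The distance of one random graph from having a symmetry was studied by Erd\H{o}s and R\'enyi~\cite{ER63} and by Kim, Sudakov and Vu~\cite{KSV02}. Building a robust estimator from tests between pairs of candidates goes back to Le Cam and Birg\'e; see~\cite{Bir06}.

\subsection{Contributions}

We give an estimator that compares two candidate alignments by counting the edges that testify for each against the other. It has a guarantee for inhomogeneous graphs with vanishing edge probabilities and sufficiently large degrees (Theorem~\ref{thm:pos}). A converse (Theorem~\ref{thm:neg}) shows that it is optimal for ER graphs and sparse block models of logarithmic degree.

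We then bound the robustness of transitive closure on ER graphs, over all choices of pairwise matchers (Theorems~\ref{thm:tc} and~\ref{thm:limits}). The obstruction is a long cycle of nodes that can be paired up in two ways. The cost of hiding which pairing is correct can be passed around the cycle, so an adversary can keep a node unmatched without touching any of its edges. These bounds concern transitive closure only, and not every rule for combining pairwise information. All our results are information theoretic.

\section{Model}\label{sec:model}

Fix $m\ge2$ and $s\in(0,1)$. Let $\bfP=(p_{uv})$ be a symmetric matrix with zero diagonal. The parent graph $G$ on $[n]$ contains each pair $\{u,v\}$ independently with probability $p_{uv}$. Each edge receives an independent \emph{mark} $T\subseteq[m]$, which contains each index independently with probability $s$. The graph $G_i$ consists of the edges whose mark contains $i$. This is the subsampling model of~\cite{AH24}.

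An \emph{adversary} sees the marked graph and replaces each $G_i$ by a graph $G_i^\circ$, possibly at random. The number of edits at node $v$ is
\[
e_v=\sum_{i=1}^m \deg_{G_i\sd G_i^\circ}(v).
\]
The adversary has \emph{budgets} $(b_v)$ if always $e_v\le b_v$ for all $v$. It has \emph{budget $b$} if $b_v=b$ for all $v$. The estimator observes $\tG_1,\dots,\tG_m$, where $\tG_i$ is $G_i^\circ$ relabeled by a permutation $\pi_i^*$. Here $\pi_1^*$ is the identity and the others are independent and uniform.

A node of an observed graph is called a \emph{copy}. An \emph{alignment} is a partition of the $mn$ copies into $n$ tuples $u=(u_1,\dots,u_m)$, with $u_i$ in $\tG_i$. The true alignment $\Pi^*$ groups the copies of each parent node. An estimator \emph{tolerates} given budgets if it outputs $\Pi^*$ with probability $1-o(1)$, uniformly over adversaries with those budgets.

\begin{definition}[Closure scheme]\label{def:closure}
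A closure scheme consists of maps $\phi_{ij}$ for $i<j$. The map $\phi_{ij}$ sees only $(\tG_i,\tG_j)$ and returns a partial matching between their nodes. It may be randomized, may depend on all model parameters and on the budget, and may take any amount of time. The scheme outputs the connected components of the union of these matchings.
\end{definition}

The algorithm of~\cite{AH24} is the case in which each $\phi_{ij}$ is the $k$-core estimator. A closure scheme outputs $\Pi^*$ exactly when the two conditions verified in~\cite{AH24} hold: no false pair is matched, and the copies of every node are connected.

\paragraph{Notation}
Let $d_v=\sum_u p_{uv}$, $d_{\min}=\min_v d_v$, $d(K)=\sum_{v\in K}d_v$ and $p_{\max}=\max p_{uv}$. Put
\[
a=s\bigl(1-(1-s)^{m-1}\bigr),\qquad
h(x,\mu)=\mu-x+x\log\frac{x}{\mu}=\sup_{\theta\in\mathbb R}\bigl\{\mu(1-e^{-\theta})-\theta x\bigr\}.
\]
As $x$ goes from $0$ to $\mu$, the function $h(x,\mu)$ decreases from $\mu$ to $0$. For $\mu>\gamma>0$ let $r(\mu,\gamma)$ be the root of $h(x,\mu)=\gamma$ in $(0,\mu)$. For $\mu\le\gamma$ let $r(\mu,\gamma)=0$. The \emph{ER setting} is $p_{uv}=C\log n/n$ with $C$ constant. There we write
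\[
c=Cs^2,\qquad \nu=Cs(1-s),\qquad \beta_m=r(Ca,1),\qquad \beta_2=r(c,1).
\]
``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\section{Main Results and Algorithms}

\subsection{Robust recovery threshold: Positive results}

\begin{theorem}\label{thm:pos}
Suppose that $p_{\max}=o(1)$ and $d_{\min}\log(1/p_{\max})=\omega(\log n)$. Suppose also that, for some fixed $\eps>0$, we have $b_v+\eps d_v\le ad_v$ for all $v$ and
\begin{equation}\label{eq:suff}
\sum_{v=1}^n \exp\bigl(-h(b_v+\eps d_v,\,ad_v)\bigr)=o(1).
\end{equation}
Then the witness estimator of Section~\ref{sec:alg} tolerates the budgets $(b_v)$.
\end{theorem}

The estimator does not use $\bfP$, $s$ or the budgets.

For $b_v=0$, the hypotheses follow from those of~\cite[Theorem~1]{AH24}, which include $\sum_v e^{-ad_v}=o(n^{-\alpha})$ for some $\alpha>0$ and $p_{\max}=o(n^{-1/2})$. Indeed, these give $d_{\min}=\Omega(\log n)$. Also $h(\eps d_v,ad_v)=(1-\delta)ad_v$, where $\delta\to0$ as $\eps\to0$, so H\"older's inequality bounds the sum in~\eqref{eq:suff} by $n^{\delta-\alpha(1-\delta)}$.

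\subsection{Robust recovery threshold: Negative results}

\begin{theorem}\label{thm:neg}
Let $p_{\max}=n^{-\Omega(1)}$, and fix $C,\gamma>0$. Suppose that $\bfP$ is invariant under all permutations of a set $U$ of $n^{\gamma+o(1)}$ nodes, whose expected degree is $(C+o(1))\log n$. Fix $\beta>r(Ca,\gamma)$ and an integer $L\ge2$. There is an adversary with budget $\beta\log n$ against which every estimator outputs $\Pi^*$ with probability at most $1/L!+o(1)$. This adversary only deletes edges of $G_m$, and at most $L\beta\log n$ of them.
\end{theorem}

The two theorems match when the parent graph has a bounded number of node types.

\begin{corollary}[Block models]\label{cor:sbm}
Let $\bfP$ be a stochastic block model with a fixed number of blocks and $p_{\max}=n^{-\Omega(1)}$. Let block $k$ have $n^{\gamma_k+o(1)}$ nodes of expected degree $(C_k+o(1))\log n$, where $\gamma_k,C_k>0$. The budget $\beta\log n$ can be tolerated if $\beta<\min_k r(C_ka,\gamma_k)$, and cannot be tolerated if $\beta>\min_k r(C_ka,\gamma_k)$.
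\end{corollary}

\begin{corollary}[ER graphs]\label{cor:er}
Consider the ER setting with $Ca>1$. The budget $\beta\log n$ can be tolerated if $\beta<\beta_m$, and cannot be tolerated if $\beta>\beta_m$. If the adversary is instead limited to $\kappa\log n$ edits in total, the threshold is $\kappa=2\beta_m$.
\end{corollary}

So an adversary that edits every node in every graph needs the same budget per node as one that deletes edges at two nodes of one graph.

\subsection{The price of transitive closure}

Consider the ER setting with $Ca>1$. Let $\btc$ be the supremum of all $\beta$ such that some closure scheme tolerates the budget $\beta\log n$. Define
\begin{equation}\label{eq:bbar}
g(\theta)=Cs\Bigl(1-(1-s+se^{-\theta})^{m-1}\Bigr),\qquad
\bbar=\sup_{\theta>0}\frac{g(\theta)-1}{(m-1)\theta}.
\end{equation}

\begin{theorem}\label{thm:tc}
In the ER setting with $Ca>1$,
\[
\max\Bigl\{\beta_2,\ \frac{\beta_m}{2m-1},\ \frac{\bbar}{3}\Bigr\}
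\ \le\ \btc\ \le\ \bbar\ \le\ \frac{s}{1-(1-s)^{m-1}}\,\beta_m\ <\ Cs^2 .
\]
In particular, $\btc<\beta_m$ whenever $m\ge3$.
\end{theorem}

The bound $Cs^2$ does not depend on $m$. However many graphs are available, transitive closure cannot tolerate as many edits per node as the mean degree of a single intersection graph. The next theorem shows that the first two lower bounds cannot be improved in general.

\begin{theorem}\label{thm:limits}
Fix $m\ge3$ in the ER setting. In each of the following limits,
\[
\frac{\btc}{\max\{\beta_2,\ \beta_m/(2m-1)\}}\longrightarrow1 .
\]
\begin{enumerate}
\item[(a)] $s$ is fixed and $Ca\downarrow1$.
\item[(b)] $s\to0$ while $Cs^2>1/(m-1)$ is fixed.
\item[(c)] $s$ is fixed and $C\to\infty$.
\end{enumerate}
\end{theorem}

These limits are taken after $n\to\infty$. In (a) we eventually have $\beta_2=0$. Thus, just above the threshold of~\cite{AH24}, the best closure scheme has $1/(2m-1)$ of the optimal robustness. In (c), the extra graphs give a closure scheme no gain to first order, although they multiply the optimal budget by $(1-(1-s)^{m-1})/s$.

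\subsection{Estimation Algorithm}\label{sec:alg}

Let $\Pi$ and $\Pi'$ be alignments. An ordered pair $(u,w)$ of tuples of $\Pi$ is a \emph{witness for $\Pi$ against $\Pi'$} if there are indices $i\ne j$ such that
\[
\{u_i,w_i\}\in\tG_i,\qquad \{u_j,w_j\}\in\tG_j,\qquad u_i\text{ and }u_j\text{ lie in different tuples of }\Pi'.
\]
Let $W(\Pi,\Pi')$ be the number of such pairs.

\begin{quote}
\textbf{Witness estimator.} Output the alignment $\Pi$ that satisfies $W(\Pi,\Pi')>W(\Pi',\Pi)$ for every $\Pi'\ne\Pi$. There is at most one. If there is none, output any alignment.
\end{quote}

Two features of this count matter. A pair $(u,w)$ counts once however many graphs confirm it, so one forged edge cannot collect credit from $m-1$ comparisons. Also, an edge counts once for each disputed endpoint, which is how edits are charged to the budgets.

\section{Preliminaries: On Cuts, Accidental Overlaps and Rare Nodes}

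We use two Chernoff bounds for a sum $X$ of independent Bernoulli variables:
\begin{equation}\label{eq:chernoff}
\PP(X\le x)\le e^{-h(x,\mu)}\ \text{ if }x\le\mu\le\EE X,
\qquad
\PP(X\ge x)\le\Bigl(\frac{e\,\EE X}{x}\Bigr)^{x}\ \text{ if }x>0.
\end{equation}

\subsection{On cuts between the graphs}

A \emph{cut} is a nonempty proper subset $S$ of $[m]$. It is shown in~\cite{AH24} that single graphs form the weakest cuts. We need a version that uses only $m-1$ of the pairs crossing a cut.

\begin{lemma}\label{lem:cut}
For every cut $S$ there is a set $\mathcal T_S$ of $m-1$ pairs, each joining $S$ to its complement, with the following property. The number $N_S$ of these pairs that are contained in a random mark satisfies
\[
\EE e^{-\theta N_S}\le 1-s+s(1-s+se^{-\theta})^{m-1}\quad(\theta>0),
\qquad \PP(N_S\ge1)\ge a .
\]
\end{lemma}

\begin{proof}
Fix $i\in S$ and $j\notin S$, and take all crossing pairs that contain $i$ or $j$. There are $m-1$ of them. Put $\ell=|S|$ and $q=1-s+se^{-\theta}$. Conditioning on which of $i,j$ lie in the mark gives
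\[
\EE e^{-\theta N_S}=(1-s)^2+s(1-s)\bigl(q^{\ell-1}+q^{m-\ell-1}\bigr)+s^2e^{-\theta}q^{m-2}.
\]
This is convex in $\ell$ and symmetric under $\ell\mapsto m-\ell$. It is therefore largest at $\ell=1$, where it equals $1-s+sq^{m-1}$. Letting $\theta\to\infty$ gives the second claim.
\end{proof}

\subsection{On accidental overlaps}

For a graph $H$ and a permutation $\sigma$ of its nodes, let $K_\sigma$ be the set of nodes that $\sigma$ moves. Let $\mathrm{acc}(H,\sigma)$ be the number of edges $f$ of $H$ that meet $K_\sigma$ and satisfy $\sigma(f)\in H$. The next lemma uses the usual decomposition of node pairs into orbits; compare~\cite{CKMP19,RS23}.

\begin{lemma}\label{lem:acc}
Suppose that $p_{\max}=o(1)$ and $d_{\min}\log(1/p_{\max})=\omega(\log n)$. Fix $\eta>0$. With high probability, $\mathrm{acc}(G,\sigma)\le\eta\, d(K_\sigma)$ for every permutation $\sigma$.
\end{lemma}

\begin{proof}
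Since $p_{\max}\ge d_{\min}/n$, the hypothesis forces $d_{\min}\to\infty$. Fix $\sigma$ with $|K_\sigma|=k\ge2$, and put $D=d(K_\sigma)$. A pair that meets $K_\sigma$ and is fixed by $\sigma$ is a $2$-cycle of $\sigma$. For large $n$ there are at most $k/2\le\eta D/4$ of these.

The other pairs that meet $K_\sigma$ lie in orbits of length at least two. Color them with three colors so that $f$ and $\sigma(f)$ always differ. Within one color, the events $\{f\in G,\ \sigma(f)\in G\}$ involve disjoint pairs, so they are independent. Their probabilities sum to at most $p_{\max}D$. By~\eqref{eq:chernoff}, the probability that at least $\eta D/4$ of them occur is at most
\[
(4ep_{\max}/\eta)^{\eta D/4}\le n^{-2k}
\]
for large $n$, because $D\ge kd_{\min}$. At most $n^k$ permutations move exactly $k$ nodes, and $\sum_{k\ge2}3n^{-k}=o(1)$.
\end{proof}

\subsection{On planting rare nodes}\label{sec:plant}

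This subsection concerns the ER setting, and we discard edges with empty marks. Each pair carries the mark $T\neq\emptyset$ with probability $\mu_T\log n/n$, where $\mu_T=Cs^{|T|}(1-s)^{m-|T|}$.

A set has \emph{size $x$} if it has $x\log n+O(1)$ elements. A node has \emph{type} $\xi=(\xi_T)$ if, for each $T$, its edges with mark $T$ form a set of size $\xi_T$. The \emph{rate} of this type is
\[
I(\xi)=\sum_{T\ne\emptyset}h(\xi_T,\mu_T).
\]
Distinct nodes are \emph{separated} if no two are adjacent or have a common neighbor.

A \emph{pattern} consists of a bounded number of \emph{special nodes}, $O(\log n)$ \emph{ports}, and marked edges between special nodes and ports. We require that each port lie on at most one edge, and that each special node have a fixed type of rate less than $1$. To \emph{plant} a pattern, embed its special nodes and ports in $[n]$ by a uniform injection. Give the special nodes exactly the edges of the pattern, and generate the marked graph on all other nodes as usual.

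\begin{lemma}\label{lem:plant}
Planting a pattern changes the law of the marked graph by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
Let there be $k$ special nodes. Let $q_l$ be the probability that independent Poisson variables with means $\mu_T\log n$ equal the edge counts of the $l$th special node. If that node has type $\xi$, Stirling's formula gives $q_l=n^{-I(\xi)+o(1)}$. Hence $nq_l\to\infty$.

Take a bounded list of distinct nodes in the unplanted graph, and prescribe for each the edge counts of some special node. All counts are $O(\log n)$. By the multinomial formula, the nodes have these counts and are separated with probability $(1+o(1))\prod q_l$, the product being over the list.

They have these counts and are not separated with probability at most $n^{-1+o(1)}\prod q_l$. To see this, fix the marks of the pairs inside the list, and the two edges to a common neighbor if there is one. Each edge so fixed costs a factor $O(\log n/n)$, and a common neighbor has at most $n$ choices. The remaining counts of different nodes are independent. Lowering a prescribed count by $O(1)$ increases its probability by at most a constant factor.

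By Chebyshev's inequality, the number of nodes with the $l$th counts is therefore $(1+o(1))nq_l$ with high probability. Let $Y$ be the number of ordered, separated $k$-tuples with the counts of the pattern. Then $\EE Y\sim\prod_l nq_l$. The tuples with the right counts that repeat a node or are not separated have expected number $o(\EE Y)$. So $Y/\EE Y\to1$ in probability. The planted law has density $Y/\EE Y$, and the distance is $\EE(1-Y/\EE Y)^+=o(1)$.
\end{proof}

Given the marked graph, an adversary can sample an embedding from its conditional law in the planted model, and do nothing if $Y=0$. The graph and the embedding then have a joint law within $o(1)$ of the planted one. \emph{We may therefore assume that an adversary plants a pattern of its choice at no cost.}

Sometimes we prescribe only the neighborhoods $A$ and $B$ of a special node in two graphs $G_i$ and $G_j$. If $A\cap B$, $A\setminus B$ and $B\setminus A$ have sizes $z,x,x'$, define
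\[
J(A,B)=h(z,c)+h(x,\nu)+h(x',\nu).
\]
By the log-sum inequality, every type with these neighborhoods has rate at least $J(A,B)$. Equality is attained as follows. Divide each of the three sets among its compatible marks in proportion to $\mu_T$. For each $T$ that avoids $i$ and $j$, add edges to a set of new ports of size $\mu_T$.

\section{Proofs for Main Results}

Sections~\ref{sec:pos} and~\ref{sec:neg} establish the optimal threshold. Section~\ref{sec:tclow} constructs a robust closure scheme. Section~\ref{sec:chain} develops the attack on closure schemes, and Section~\ref{sec:together} applies it.

\subsection{Analyzing the witness estimator: Proof of Theorem~\ref{thm:pos}}\label{sec:pos}

For a node $v$ and a cut $S$, let $X_{v,S}$ count the edges at $v$ whose mark meets both $S$ and its complement. By Lemma~\ref{lem:cut}, $\EE X_{v,S}\ge ad_v$. By~\eqref{eq:chernoff}, \eqref{eq:suff} and a union bound, with high probability
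\begin{equation}\label{eq:cutbig}
X_{v,S}>b_v+\eps d_v\qquad\text{for all $v$ and $S$.}
\end{equation}
Assume~\eqref{eq:cutbig} and the conclusion of Lemma~\ref{lem:acc} with $\eta=\eps/m^2$. Neither event depends on the adversary. We name each copy by its parent node.

Fix $\Pi\ne\Pi^*$, and let $K$ be the set of nodes whose true tuple is not in $\Pi$. Then $|K|\ge2$. The tuples of $\Pi\setminus\Pi^*$ cover exactly the copies of the nodes in $K$. Write $W_0$ for witness counts in the unedited graphs.

\emph{Witnesses for the truth.} For $v\in K$, let $S$ be the set of $i$ such that $\Pi$ puts the $i$th copy of $v$ in the same tuple as the first. This is a cut. Each edge $\{v,w\}$ counted by $X_{v,S}$ gives a witness $(v,w)$. Hence
\[
W_0(\Pi^*,\Pi)>\sum_{v\in K}b_v+\eps\, d(K).
\]

\emph{Witnesses against the truth.} For $i<j$, let $\sigma_{ij}$ send $u_i$ to $u_j$ for every tuple $u\in\Pi$. This permutation moves only nodes of $K$. A witness $(u,w)$ for $\Pi$ with indices $i,j$ gives an edge $\{u_i,w_i\}$ counted by $\mathrm{acc}(G,\sigma_{ij})$. For given $i,j$, each edge arises from at most two witnesses. Hence
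\[
W_0(\Pi,\Pi^*)\le2\binom m2\eta\, d(K)\le\eps\, d(K).
\]

\emph{The effect of edits.} Both counts are increasing in the edge sets. One edit affects only the two orderings of one pair of tuples in each alignment. An ordered pair can be a witness only if its first tuple consists of copies of nodes in $K$. So a deletion lowers $W(\Pi^*,\Pi)$ by at most its number of endpoints in $K$, and does not raise $W(\Pi,\Pi^*)$. An insertion raises $W(\Pi,\Pi^*)$ by at most its number of endpoints in $K$, and does not lower $W(\Pi^*,\Pi)$. Altogether,
\begin{equation}\label{eq:margin}
W(\Pi^*,\Pi)-W(\Pi,\Pi^*)>\sum_{v\in K}(b_v-e_v).
\end{equation}
The right side is nonnegative, so the estimator outputs $\Pi^*$. \qed

\subsection{On necessary conditions: Proof of Theorem~\ref{thm:neg}}\label{sec:neg}

We may decrease $\beta$ so that $r(Ca,\gamma)<\beta<Ca$. Then $h(\beta,Ca)<\gamma$. Call an edge \emph{shared} if its mark contains $m$ and some other index. Call a node of $U$ \emph{weak} if it has at most $k=\lfloor\beta\log n\rfloor$ shared edges, and let $q$ be the probability of this.

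The number of shared edges at $u\in U$ is a sum of independent Bernoulli variables with means $ap_{uw}$. Their total is $\lambda=(Ca+o(1))\log n$. Considering the outcome $k$ alone,
\[
q\ \ge\ \prod_w(1-ap_{uw})\cdot\frac{(\lambda-kp_{\max})^k}{k!}\ =\ n^{-h(\beta,Ca)-o(1)}.
\]
Thus $|U|q\to\infty$.

Fix $l=O(1)$ nodes of $U$, and a bounded set $E$ of pairs that contains all pairs among them. Consider the events that these nodes are weak when the pairs in $E$ are ignored. They are independent of each other and of the pairs in $E$. Each has probability between $q$ and $q(1-p_{\max})^{-|E|}$. It follows that all $l$ nodes are weak with probability $(1+o(1))q^l$. By a union bound over edges among them and over common neighbors, they are weak but not separated in $G$ with probability $O(p_{\max}\log n)q^l=o(q^l)$. By the inequalities of Chebyshev and Markov, with high probability there are $(1+o(1))|U|q$ weak nodes, and a uniformly chosen set $V$ of $L$ weak nodes is separated.

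The adversary chooses such a $V$ and deletes from $G_m$ all shared edges at $V$. A node outside $V$ receives at most $L$ edits, so the budget is respected.

Suppose that $V$ is separated, and let $\sigma$ be a permutation of $V$. Replace each edge $\{u,w\}$ with $u\in V$ and mark exactly $\{m\}$ by $\{\sigma(u),w\}$, and replace $\pi_m^*$ by $\pi_m^*\circ\sigma^{-1}$. This defines an action of the permutations of $V$ on the outcomes in which $V$ is chosen and separated. It preserves the probability of the marked graph, by the invariance of $\bfP$. It preserves the set of weak nodes, and hence the probability of choosing $V$. It also preserves the observed graphs, since the only edges of $G_m^\circ$ at $V$ have mark $\{m\}$.

Each orbit therefore consists of $L!$ equally likely outcomes with the same observation and distinct true alignments. Any estimator succeeds on it with conditional probability at most $1/L!$. \qed

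\begin{proof}[Proof of Corollaries~\ref{cor:sbm} and~\ref{cor:er}]
If $\beta<\min_k r(C_ka,\gamma_k)$, then for small $\eps$ each block contributes $n^{-\Omega(1)}$ to~\eqref{eq:suff}. If $\beta$ exceeds the minimum, apply Theorem~\ref{thm:neg} to a minimizing block. ER graphs are the case of one block.

Now allow $B=\kappa\log n$ edits in total. The converse is Theorem~\ref{thm:neg} with $L=2$. For the positive part, $\sum_{v\in K}e_v$ is always at most $2B$, and is at most $B+3m$ when $|K|\le3$. So it is at most $|K|B/2+3m$ whenever $|K|\ge2$. Apply~\eqref{eq:margin} with $b_v=\beta\log n$, where $\kappa/2<\beta<\beta_m$.
\end{proof}

\subsection{A robust closure scheme: The lower bounds in Theorem~\ref{thm:tc}}\label{sec:tclow}

From now on we work in the ER setting. A false pair consists of copies of two different nodes, so two budgets can be spent on making it look true. The next lemma shows that any larger overlap can be certified. Say that a parent edge \emph{survives} in $\{i,j\}$ if it belongs to all of $G_i,G_j,G_i^\circ,G_j^\circ$.

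\begin{lemma}\label{lem:pair}
Let $\beta<3c/5$ and $\eps>0$. There is a pairwise matcher with the following property, with high probability and for every adversary with budget $\beta\log n$. On input $(\tG_i,\tG_j)$ it matches no false pair, and it matches every node at which at least $(2\beta+\eps)\log n$ edges survive in $\{i,j\}$.
\end{lemma}

\begin{proof}
Take $(i,j)=(1,2)$. Decrease $\eps$ so that $3(c-2\eps)>5\beta$, and put $\eta=\eps/13$.

\emph{The matcher.} Consider graphs $H_1,H_2$ on the node sets of $\tG_1,\tG_2$, and a bijection $\pi$ between these sets. The pairs in $\pi$ are its \emph{links}. The union graph and the intersection graph of $(H_1,H_2,\pi)$ are graphs on the links. A link is \emph{thin} if its degree in the intersection graph is less than $(c-\eps)\log n$. For a constant $k_0$ chosen below, call $(H_1,H_2,\pi)$ an \emph{explanation} if:
\begin{enumerate}
\item[(E1)] the union graph $H$ satisfies $\mathrm{acc}(H,\sigma)\le\eta|K_\sigma|\log n$ for all $\sigma$;
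\item[(E2)] every link has fewer than $k_0$ thin neighbors in $H$;
\item[(E3)] every link $(x,y)$ satisfies $\deg_{H_1\sd\tG_1}(x)+\deg_{H_2\sd\tG_2}(y)\le\beta\log n$.
\end{enumerate}
The matcher outputs the links common to all explanations, or nothing if there is no explanation.

\emph{The truth is an explanation.} Take the unedited graphs with the true bijection. Then (E3) holds by the budget, and (E1) holds with high probability by Lemma~\ref{lem:acc}. For (E2), fix a node and $k_0$ other nodes. By~\eqref{eq:chernoff}, each of the latter has fewer than $(c-\eps)\log n$ intersection neighbors outside these $k_0+1$ nodes with probability at most $n^{-\delta}$, where $\delta=h(c-\eps,c)/2$. These events are independent of each other and of the edges among the $k_0+1$ nodes. So (E2) fails with probability at most $n(C\log n)^{k_0}n^{-\delta k_0}$, which is $o(1)$ for $k_0>1/\delta$. When the truth is an explanation, the matcher outputs no false pair.

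\emph{Comparing two explanations.} Let $(H_1,H_2,\pi)$ and $(H_1',H_2',\pi')$ be explanations. Links in $\pi\cap\pi'$ are \emph{common}, and links in $\pi\sd\pi'$ are \emph{disputed}. For a link $f$ of one bijection, let $f'$ and $f''$ be the links of the other bijection that contain its first and its second copy. If $f$ is common, then $f'=f''=f$. Otherwise $f'$ and $f''$ are distinct and disputed.

A link $f$ \emph{supports} a disputed link $e$ of the same bijection if their first copies are adjacent in $H_1\cap H_1'$ and their second copies are adjacent in $H_2\cap H_2'$. A disputed link is \emph{heavy} if it has at least $\eps\log n$ supporters. We show in two steps that no link is heavy.

\emph{Step 1: if $f$ is disputed, then one of $f,f',f''$ is heavy, or is thin in its own explanation.} Suppose not. Each of the three links then has at least $(c-2\eps)\log n$ intersection neighbors that do not support it. Each such neighbor gives an edge, at one of the copies of the link, that is present in the link's own explanation and absent from the other.

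Sum the degrees in $H_1\sd H_1'$ and $H_2\sd H_2'$ over the four copies of $f'$ and $f''$. These include both copies of $f$. The three contributions do not overlap, because $f$ belongs to one explanation, while $f'$ and $f''$ belong to the other and have no copy in common. So the sum is at least $3(c-2\eps)\log n$. On the other hand, the four copies are covered by two links of one explanation and by at most three links of the other. By (E3), the sum is at most $5\beta\log n$. This contradicts the choice of $\eps$.

\emph{Step 2: no link is heavy.} Let $Z$ be the set of heavy links, and let $F=\{e,e',e'':e\in Z\}$. Then $|F|\le3|Z|$. Let $Q$ be the number of pairs $(e,f)$ such that $e\in Z$, $f$ supports $e$, and $f$ is common or lies in $F$.

Suppose that $f$ supports $e\in Z$. Then $f$ is adjacent to $e$ in their union graph. In the other union graph, $f'$ is adjacent to $e'$ and $f''$ is adjacent to $e''$. By (E2), for all but at most $3k_0$ supporters $f$, none of $f,f',f''$ is thin. By Step~1, each of the remaining supporters is common or lies in $F$. Hence
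\[
Q\ge|Z|(\eps\log n-3k_0).
\]

The map $f'\mapsto f''$, for $f\in F\cap\pi$, is a partial injection without fixed points on the links of $\pi'$. Close its paths into cycles. This gives a permutation $\sigma$ that moves at most $2|F\cap\pi|$ links and fixes every common link. A pair $(e,f)$ counted by $Q$ with $e\in\pi$ gives an edge $\{e',f'\}$ of the union graph $H'$. This edge meets $K_\sigma$, and its image $\{e'',f''\}$ is also an edge of $H'$. Each edge arises at most twice, so by (E1) there are at most $4\eta|F\cap\pi|\log n$ such pairs. The same holds with the explanations exchanged. Hence
\[
Q\le12\eta|Z|\log n .
\]
Since $12\eta<\eps$, the two bounds force $Z=\emptyset$ for large $n$.

\emph{Conclusion.} Let the first explanation be the truth, and let $e$ be the link of a node with at least $(2\beta+\eps)\log n$ surviving edges. Suppose that $e\notin\pi'$. Its copies lie in two links of $\pi'$. By (E3), at most $2\beta\log n$ of the surviving edges are missing from $H_1'$ or $H_2'$. Then $e$ is heavy, which is impossible. So $e$ belongs to every explanation.
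\end{proof}

We now prove the three lower bounds. Theorem~\ref{thm:pos}, applied to each pair of graphs, gives $\btc\ge\beta_2$.

For the other two we use the matcher of Lemma~\ref{lem:pair}. It is enough to show that, with high probability, for every node $v$ and cut $S$ there is a pair in $\mathcal T_S$ in which $(2\beta+\eps)\log n$ edges at $v$ survive. Then no cut disconnects the copies of $v$.

Let $\beta<\beta_m/(2m-1)$. Since $\beta_m<Ca\le(m-1)c$, we have $\beta<c/2$, so the lemma applies. Choose $x$ with $(2m-1)\beta<x<\beta_m$. By Lemma~\ref{lem:cut} and~\eqref{eq:chernoff}, with probability $1-o(1/n)$ at least $x\log n$ edges at $v$ have a mark that contains a pair of $\mathcal T_S$. At most $\beta\log n$ of them are edited. So at least $\frac{x-\beta}{m-1}\log n$ survive in one pair, and $\frac{x-\beta}{m-1}>2\beta$.

Let $\beta<\bbar/3$. The function $g$ is concave with $g(0)=0$ and $g'(0)=(m-1)c$. So $\bbar\le c$, and the lemma applies. Choose $x$ with $3\beta<x<\bbar$, and $\theta>0$ with $g(\theta)-(m-1)\theta x>1$. Let $X$ be the sum of $N_S$ over the edges at $v$. Lemma~\ref{lem:cut} gives $\EE e^{-\theta X}\le n^{-g(\theta)+o(1)}$, so
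\[
\PP\bigl(X\le(m-1)x\log n\bigr)=o(1/n).
\]
Outside this event, some pair of $\mathcal T_S$ lies in the marks of at least $x\log n$ edges at $v$. At least $(x-\beta)\log n$ of these survive, and $x-\beta>2\beta$.

In both cases a union bound over $v$ and $S$ finishes the proof. \qed

\subsection{Hiding a node from every pairwise matcher}\label{sec:chain}

A successful closure scheme never matches a false pair. It must therefore leave a true pair unmatched whenever another adversary could have produced the same two graphs with that pair false. We construct the two adversaries from a chain of special nodes. Sizes are in units of $\log n$, as in Section~\ref{sec:plant}.

A \emph{target} is a special node $u$ of rate less than $1$, together with a possibly empty set of deletions at its copies. Let $O^i$ be the set of ports adjacent to $u$ in the $i$th graph after these deletions.

\begin{definition}[Chain]
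Let $j\in\{2,\dots,m\}$ and $L\ge2$. A chain for $j$ of length $2L$ and width $w$ consists of sets of ports $A_t,B_t$ for $1\le t\le2L-1$. With $B_0=O^1$ and $A_{2L}=O^j$, we require:
\begin{enumerate}
\item[(C1)] $B_{t-1}\sd A_t$ has size at most $w$, for $1\le t\le2L$;
\item[(C2)] $J(A_t,B_t)<1$, for $1\le t\le 2L-1$;
\item[(C3)] among $1\le t\le2L-1$, the sets $A_t\cup B_t$ with $t$ of the same parity are disjoint, and those with $t$ even contain no port adjacent to $u$ before the deletions.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:chain}
Suppose that a target has a set of deletions of size at most $w$, and has a chain of length $2L$ and width $w$ for every $j\in\{2,\dots,m\}$. Then $\btc\le\frac{2L}{2L-1}\,w$.
\end{lemma}

\begin{proof}
Let $\beta>\frac{2L}{2L-1}w$. We may assume that different chains share no ports other than those of $u$.

\emph{Copies and links.} For the chain for $j$, introduce copies $x_1,\dots,x_{2L}$. The copy $x_t$ lies in the first graph for odd $t$, and in the $j$th graph for even $t$. For $1\le t\le2L-1$, \emph{link $t$} is a special node whose copies in these two graphs are $x_t$ and $x_{t+1}$, with unedited neighborhoods $A_t$ and $B_t$. Complete it to a type of rate $J(A_t,B_t)<1$ as in Section~\ref{sec:plant}. Consecutive links share a copy, so only links of one parity will be used together.

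\emph{Edits.} For $1\le t\le2L$, form $O_t$ from $B_{t-1}$ by switching a fraction $\frac{t-1}{2L-1}$ of the elements of $B_{t-1}\sd A_t$, rounded down. Then $O_1=O^1$ and $O_{2L}=O^j$. Whenever link $t$ is used, the adversary edits the neighborhoods of its two copies to $O_t$ and $O_{t+1}$. By (C1), these edits have total size at most
\[
w\Bigl(1-\frac{t-1}{2L-1}\Bigr)+w\,\frac{t}{2L-1}=\frac{2L}{2L-1}\,w<\beta .
\]

\emph{Two kinds of adversary.} The \emph{real} adversary plants $u$ and the even links of all chains. It makes the deletions at $u$ and the edits at these links. In every chain, $x_1$ and $x_{2L}$ are the copies of $u$.

The \emph{$j$th decoy} adversary plants the odd links of the chain for $j$ and the even links of the other chains, and makes the edits at these links. It does not plant $u$.

We give all these patterns the same set of ports, some of which may be isolated. By (C3), each port lies on at most one edge of each pattern. Each port receives $O(1)$ edits. So all these adversaries have budget $\beta\log n$ for large $n$.

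\emph{The pair $(1,j)$ cannot tell them apart.} Compare the planted models of the real and the $j$th decoy adversary. They have the same number of special nodes. In the first and $j$th graphs they have the same special copies, with the same edited neighborhoods: $x_t$ is adjacent exactly to $O_t$, and the other chains are treated identically. The ports and the marked graph on the non-special nodes have the same law.

For these two graphs, the only difference is the way special copies are paired into parent nodes. The uniform permutation $\pi_j^*$ erases this difference. So the pair $(\tG_1,\tG_j)$, together with the labels of $x_1$ and $x_{2L}$, has the same law in both planted models. By Lemma~\ref{lem:plant}, the actual laws differ by $o(1)$.

Suppose that a closure scheme tolerates the budget $\beta\log n$. Under the $j$th decoy, $x_1$ and $x_{2L}$ belong to links $1$ and $2L-1$, which are different nodes. So $\phi_{1j}$ matches them with probability $o(1)$. The same is then true under the real adversary, for every $j$. Thus, with high probability, the first copy of $u$ is matched to no other copy of $u$. Its component is then not a true tuple, a contradiction.
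\end{proof}

By planting several disjoint replicas of the pattern, the adversary leaves any fixed number of nodes unmatched. So the bound is unaffected if the scheme may complete a last unmatched node by elimination.

\subsection{Constructing the chains: Proofs of Theorems~\ref{thm:tc} and~\ref{thm:limits}}\label{sec:together}

\subsubsection{The upper bounds in Theorem~\ref{thm:tc}}

We have $g(\theta)=\sum_{T\ni1}\mu_T(1-e^{-\theta(|T|-1)})$. The function $g(\theta)-\theta g'(\theta)$ increases strictly from $0$ to $Ca>1$. Let $\theta^*$ be the point where it equals $1$. Differentiating in~\eqref{eq:bbar} shows that the supremum is attained at $\theta^*$, and that $\bbar=g'(\theta^*)/(m-1)$.

Fix $0<\theta<\theta^*$. Let the target have no deletions, and the type
\[
\xi_T=\mu_Te^{-\theta(|T|-1)}\ \text{ if }1\in T,\qquad \xi_T=\mu_T\ \text{ otherwise.}
\]
Its rate is $g(\theta)-\theta g'(\theta)<1$. By symmetry, $O^1\cap O^j$ has size $y=g'(\theta)/(m-1)$ for every $j\ge2$.

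Fix $j$ and $L$. Split $O^1\cap O^j$ into halves $M_1$ and $M_{2L}$, and put $R_1=O^1\setminus O^j$ and $R_{2L}=O^j\setminus O^1$. For $1<t<2L$, take disjoint sets of new ports $M_t$ and $R_t$. Give $M_t$ size $y/2$. Give $R_t$ the size of $R_1$ for odd $t$, and the size of $R_{2L}$ for even $t$. Define
\[
A_t=R_t\cup M_t\cup M_{t+1},\qquad B_t=R_{t+1}\cup M_t\cup M_{t+1}.
\]
Then $B_{t-1}\sd A_t=M_{t-1}\cup M_{t+1}$, with indices modulo $2L$. This set has size $y$, which gives (C1) with $w=y$. Next, $J(A_t,B_t)=J(O^1,O^j)\le I(\xi)<1$, which is (C2). Finally, link $t$ uses only sets with indices $t$ and $t+1$, which gives (C3).

Lemma~\ref{lem:chain} now yields $\btc\le\frac{2L}{2L-1}\,y$. Letting $L\to\infty$ and $\theta\uparrow\theta^*$ gives $\btc\le\bbar$.

It remains to compare $\bbar$ with $\beta_m$. The weights $\mu_T$ with $1\in T$ and $|T|\ge2$ sum to $Ca$. Under these weights, $|T|-1$ has mean $k=(m-1)s^2/a$. By Jensen's inequality and the variational formula for $h$,
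\[
g(\theta)\le Ca(1-e^{-k\theta})\le h(\beta_m,Ca)+k\theta\beta_m=1+k\theta\beta_m .
\]
Hence $\bbar\le(s^2/a)\beta_m$. This is less than $Cs^2$ because $\beta_m<Ca$. \qed

\subsubsection{Proof of Theorem~\ref{thm:limits}}

By Theorem~\ref{thm:tc}, the ratio is at least $1$, so we need only upper bounds on $\btc$. For (c), the identity $h(\beta_2/c,1)=1/c$ gives $\beta_2/c\to1$, while $\btc<c$.

For (a) and (b) we use a second chain. In it, the target spends its own budget, and the two end links spend theirs on forging the overlap that remains.

\emph{The target.} Fix a small $\eps>0$, and put $x=(1+\eps)\beta_m$. Let $\xi_{\{1,j\}}=x/(m-1)$ for each $j\ge2$. Let $\xi_T=0$ if $1\in T$ and $|T|\ge3$, and let $\xi_T=\mu_T$ for all other $T$. Then
\[
I(\xi)=h(x,Ca)+x\Lambda,\qquad \Lambda=\log\frac{a}{(m-1)s^2(1-s)^{m-2}} .
\]
In (a), $\Lambda$ is constant and $\beta_m\to0$. By convexity, $h(x,Ca)\le1+\eps\beta_m\log(x/Ca)$, and the logarithm tends to $-\infty$. In (b), $\Lambda\to0$, $Ca\to(m-1)c$, and $\beta_m$ tends to a limit in $(0,(m-1)c)$. For small $\eps$, the value $h(x,Ca)$ then tends to a limit below $1$. So in both cases $I(\xi)<1$ eventually.

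For each $j$, delete from $G_1$ a fraction $1/(2m-1)$ of the edges at the target with mark $\{1,j\}$. The deletions have total size
\[
w_0=\frac{x}{2m-1}.
\]
Afterwards $O^1\cap O^j$ has size $2w_0$. The sets $O^1\setminus O^j$ and $O^j\setminus O^1$ have sizes
\[
\rho_1=Cs(1-s)^{m-1}+2(m-2)w_0,\qquad \rho_2=\nu+\frac{w_0}{m-1}.
\]

\emph{The chain.} Put $z=0$ in (a) and $z=\beta_2+\eps$ in (b). Eventually $z\le\min\{\rho_1,\rho_2\}$, since $\rho_1,\rho_2\to\infty$ in (b). Fix $j$ and $L$, and choose disjoint sets of ports as follows.
\begin{itemize}
\item Split $O^1\cap O^j$ into halves $N_0^+$ and $N_{2L}^-$.
\item Split $O^1\setminus O^j$ into $N_1$, of size $z$, and $R_1$. Split $O^j\setminus O^1$ into $N_{2L-1}$, of size $z$, and $R_{2L}$.
\item Take new sets $N_2,\dots,N_{2L-2}$ of size $z$, and new sets $R_2,\dots,R_{2L-1}$ of size $\nu$.
\item For $1\le t\le2L-1$, split $N_t$ into $N_t^+$ and $N_t^-$, where $N_t^+$ receives a fraction $\frac{t-1}{2L-2}$. Thus $N_1^+=N_{2L-1}^-=\emptyset$.
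\end{itemize}
Define
\[
A_t=R_t\cup N_{t-1}^+\cup N_t,\qquad B_t=R_{t+1}\cup N_t\cup N_{t+1}^- .
\]
At the two ends, $B_0\sd A_1=N_{2L}^-$ and $B_{2L-1}\sd A_{2L}=N_0^+$, both of size $w_0$. For $1<t<2L$ we have $B_{t-1}\sd A_t=N_{t-1}^-\cup N_t^+$, of size $\frac{2L-1}{2L-2}z$. So (C1) holds with $w=\max\{w_0,\frac{2L-1}{2L-2}z\}$.

Links $t$ and $t+2$ use complementary parts of $N_{t+1}$ and are otherwise built from different sets. Even links avoid the ports of the target because $N_1^+=N_{2L-1}^-=\emptyset$. This gives (C3).

We check (C2), uniformly in $L$. The set $A_t\cap B_t=N_t$ has size $z$. The sets $A_1\setminus B_1$ and $B_{2L-1}\setminus A_{2L-1}$ have sizes $\rho_1-z+w_0$ and $\rho_2-z+w_0$. Every other set $A_t\setminus B_t$ or $B_t\setminus A_t$ has size in $[\nu,\nu+z]$.

In (a) we have $z=0$, $w_0\to0$ and $C\to1/a$. So every $J(A_t,B_t)$ is at most a quantity that tends to
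\[
c+h\bigl(Cs(1-s)^{m-1},\nu\bigr)=Ca+(m-2)\,Cs(1-s)^{m-1}\log(1-s),
\]
evaluated at $C=1/a$. This is less than $1$ because $m\ge3$.

In (b) we have $\nu\to\infty$, and all these differences have size $\nu+O(1)$. Their contribution to $J$ is $O(1/\nu)$. So $J(A_t,B_t)\to h(\beta_2+\eps,c)$, which is less than $1$ for small $\eps$.

In both cases, Lemma~\ref{lem:chain} with $L\to\infty$ shows that eventually
\[
\btc\le\max\Bigl\{z,\ (1+\eps)\frac{\beta_m}{2m-1}\Bigr\}.
\]
In (a) we have $z=0$. In (b) we have $z=\beta_2+\eps$, and $\beta_m$ is bounded away from $0$. Since $\eps$ is arbitrary, the theorem follows. \qed

\section{Discussion}

For a numerical example, take $m=10$, $s=0.1$ and $C=90$. Then $Cs^2=0.9$, so two graphs cannot be matched exactly even without edits. Ten graphs can be, and $\beta_{10}\approx2.55$. This is about $28\%$ of the mean degree of one graph. Theorem~\ref{thm:tc} places $\btc$ between $0.13$ and $0.42$.

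The reason for the gap is visible in the proofs. Without an adversary, a bounded number of common edges certifies a pair, so little is lost by treating pairs separately. With an adversary, each pair must outweigh a whole budget on its own. The witness estimator first pools the edges that cross a cut, and pays for the budget once.

\begin{remark}
When $Cs^2<1$, the $k$-core estimator with constant $k$ is made to err by $k$ insertions. Plant two nodes $u,v$ that have no edges in $G_1\cap G_2$ and are otherwise typical; each has rate $Cs^2$. The $k$-core of $G_1\cap G_2$ has $(1-o(1))n$ nodes with high probability~\cite{Luc91}, so it contains $k$ given $G_2$-neighbors of $v$ with high probability. Join $u$ to these in $G_1$. The true intersection graph is unchanged, but exchanging $u$ and $v$ now gives a strictly larger $k$-core. So every largest $k$-core matching contains a false pair.
\end{remark}

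\section{Conclusion}

For a fixed number of ER graphs of logarithmic degree, we found the largest number of adversarial edits per node under which exact alignment is possible. We also showed that, for three or more graphs, no choice of pairwise matchers lets transitive closure reach it. Several questions remain.
\begin{itemize}
\item \textbf{The exact threshold of closure.} Outside the limits of Theorem~\ref{thm:limits}, we know $\btc$ only within a factor of three. Degrees can reveal edits to a pairwise matcher, and an exact formula may have to account for this.
\item \textbf{Other ways to combine pairs.} Voting and synchronization can survive some false pairs, so Lemma~\ref{lem:chain} does not apply to them. How close to $\beta_m$ can they come?
\item \textbf{Separate budgets.} Our budget is shared by the copies of a node. What is the threshold when each graph has its own budget?
\item \textbf{Efficient estimators.} Can the threshold $\beta_m$ be reached in polynomial time for some range of $s$?
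\end{itemize}

\end{document}
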